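# Deterministic Mean Field Games: Open-Loop Equilibria Converge at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-player differential games without noise, whose costs are non-convex and monotone in the sense of Lasry and Lions. For smooth couplings and initial positions sampled from a bounded density, we prove that every open-loop equilibrium is within average distance $O(N^{-1/2})$ of the mean field equilibrium. This rate is optimal, and it holds in every dimension and on every finite horizon. To our knowledge, no rate was previously known in this setting. The same estimate shows that damped best-response dynamics converge geometrically.

## 1 Introduction

A mean field game replaces a large population of interacting players by a continuum (Lasry and Lions, 2007; Huang et al., 2006). The *convergence problem* asks whether the equilibria of the $N$-player game approach the continuum equilibrium, and how fast. We study it for deterministic, or first-order, games, in which each player controls her own velocity.

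Existing rates rest on one of two mechanisms. The first is non-degenerate individual noise, which makes value functions smooth (Cardaliaguet et al., 2019). The second is convexity of the individual problem, which comes from a short horizon or from displacement monotonicity (Laurière and Tangpi, 2022; Jackson and Tangpi, 2024). The basic first-order model of Lasry and Lions has neither. Its value function develops shocks, and a player near a shock changes her whole route after an arbitrarily small change in the population. For this model Fischer and Silva (2021) proved convergence by compactness, which gives no rate.

We obtain the optimal rate by importing an idea from online learning. The initial position of a player acts on her non-convex problem as a random linear perturbation, so she behaves like the Follow the Perturbed Leader (FTPL) algorithm. Suggala and Netrapalli (2019) proved that the expected displacement of a non-convex perturbed leader is *linear* in the Lipschitz constant of a change to its objective. We extend their argument to a space of paths, of which only $d$ directions are perturbed, and to samples of players whose choices depend arbitrarily on each other.

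## 2 Problem Setup and Main Results

Fix $T>0$ and let $\Gamma=H^1([0,T];\mathbb R^d)$, with the norm $\|\gamma\|=\sup_t|\gamma(t)|+\|\dot\gamma\|_{L^2}$. We write $W_1$ and $\mathcal W$ for the 1-Wasserstein distances over $\mathbb R^d$ and $\Gamma$, and $\langle f,\pi\rangle=\int f\,d\pi$. All laws have a finite first moment. Suppose the paths of the population have law $\pi$, with time marginals $\pi_t$. A player who follows $\gamma$ then pays
$$S_\pi(\gamma)=\int_0^T\big[L(\gamma,\dot\gamma)+F(\gamma,\pi_t)\big]dt+G(\gamma(T),\pi_T).$$

Let $\|f\|_{C^1}=\sup|f|+\sup|\nabla f|$. We assume the following for some $\Lambda\ge1$ and $\kappa\ge0$, and for both couplings $\Phi\in\{F,G\}$.

- **(A1)** $L$ is $C^2$, $\|\nabla^2L\|\le\Lambda$ and $\nabla^2_{vv}L\succeq\Lambda^{-1}I$. The quantities $|L(x,0)|$, $|\nabla_vL(x,0)|$ and $|\nabla_xL(x,v)|$ are at most $\Lambda$.
- **(A2)** $\|\Phi(\cdot,m)\|_{C^1}\le\Lambda$, the gradient $\nabla\Phi(\cdot,m)$ is $\Lambda$-Lipschitz, and $\|\Phi(\cdot,m)-\Phi(\cdot,m')\|_{C^1}\le\Lambda W_1(m,m')$.
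- **(A3)** The initial law $m_0$ is supported in $[-\Lambda,\Lambda]^d$ and has a density bounded by $\Lambda$.
- **(A4)** $\int\big(\Phi(x,m)-\Phi(x,m')\big)\,d(m-m')(x)\ge-\kappa W_1(m,m')^2$.

The standard model has $L=|v|^2/2$ and $\kappa=0$, in which case (A4) is Lasry–Lions monotonicity. Allowing a small $\kappa>0$ also covers weak interactions of any sign. No convexity in $x$ is assumed. Throughout, $C$ denotes a constant that depends only on $(d,T,\Lambda)$ and may change between lines.

**Mean Field Equilibrium.** Define the value and the *regret*
$$u_\pi(x)=\min_{\gamma(0)=x}S_\pi(\gamma),\qquad R_\pi(\gamma)=S_\pi(\gamma)-u_\pi(\gamma(0)).$$
Minimizers exist by Tonelli's theorem, and we fix a Borel selection $x\mapsto\gamma^\pi_x$ of them. The *best response* $\beta(\pi)$ is the law of $\gamma_X^\pi$ for $X\sim m_0$. We call $\pi$ admissible if $\pi_0=m_0$ and $\int\|\gamma\|^2d\pi<\infty$. Its *exploitability* is
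$$\mathcal E(\pi)=\langle R_\pi,\pi\rangle=\langle S_\pi,\pi-\beta(\pi)\rangle .$$
A mean field equilibrium is an admissible $\pi^*$ with $\mathcal E(\pi^*)=0$. We denote the associated objects by $S_*$, $u_*$, $R_*$ and $\gamma^*_x$.

**The $N$-Player Game.** Let $N\ge2$ and let $X_1,\dots,X_N$ be i.i.d. with law $m_0$. Player $i$ chooses a random path $\gamma_i$ with $\gamma_i(0)=X_i$ and $\mathbb E\|\gamma_i\|^2<\infty$.

To cover small noise as well, we let her state be $\gamma_i+Z_i$. Here $Z_i$ is a continuous process independent of $X_i$, and $z_i=\sup_t|Z_i(t)|$ satisfies $\mathbb Ez_i^2\le\sigma^2$. The $Z_i$ may be correlated with each other. The deterministic game is the case $\sigma=0$.

Let $\mu^{-i}_t$ be the empirical measure of the other $N-1$ states at time $t$. The cost to player $i$ of a path $\gamma$ is
$$J_i(\gamma)=\int_0^T\big[L(\gamma+Z_i,\dot\gamma)+F(\gamma+Z_i,\mu_t^{-i})\big]dt+G\big(\gamma(T)+Z_i(T),\mu^{-i}_T\big).$$
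We call $(\gamma_i)$ an *$\varepsilon$-equilibrium* if
$$\mathbb EJ_i(\gamma_i)\le\mathbb EJ_i(\eta_{X_i})+\varepsilon \tag{1}$$
for every $i$ and every locally bounded Borel map $x\mapsto\eta_x\in\Gamma$ with $\eta_x(0)=x$.

Every open-loop $\varepsilon$-Nash equilibrium satisfies (1). This is true for pure and mixed strategies, and whether or not players observe the other initial positions. Coarse correlated equilibria satisfy (1) too.

**Sampling Error.** Let $\hat\pi$ be the empirical measure of $N$ independent samples from $\pi^*$, and set
$$\delta_N^2=\max_{\Phi\in\{F,G\}}\ \sup_t\ \mathbb E\,\|\Phi(\cdot,\hat\pi_t)-\Phi(\cdot,\pi^*_t)\|_{C^1}^2 .$$
We call the couplings *smooth* if there is a bounded continuous map $\psi$ from $\mathbb R^d$ to a Hilbert space $\mathcal H$ such that
$$\|\Phi(\cdot,m)-\Phi(\cdot,m')\|_{C^1}\le\Big\|\int\psi\,d(m-m')\Big\|_{\mathcal H}.$$
Expanding the square then gives $\delta_N\le N^{-1/2}\sup\|\psi\|_{\mathcal H}$.

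The usual couplings are smooth. These include smooth functions of $x$ and finitely many statistics $\int\phi\,dm$. They also include $f(x,k*m(x))$ and $k*f(\cdot,k*m)$, where $f\in C_b^\infty$ and $k\in C_c^\infty$. For the last two, take $\psi(y)$ to be a multiple of $k(\cdot-y)\in H^s(\mathbb R^d)$ with $s>d/2+1$.

### 2.1 Main Results

There is a constant $\kappa_0=\kappa_0(d,T,\Lambda)>0$ such that the following results hold under (A1)–(A4) with $\kappa\le\kappa_0$. In this range there is exactly one mean field equilibrium $\pi^*$. This is classical for $\kappa=0$, and Section 5 contains a proof for all $\kappa\le\kappa_0$.

**Theorem 1 (Convergence Rate).** *Let $\varepsilon,\sigma\in[0,1]$. Every $\varepsilon$-equilibrium of the $N$-player game satisfies*
$$\bigg(\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N\|\gamma_i-\gamma^*_{X_i}\|\Big)^2\Big]\bigg)^{1/2}+\frac1N\sum_{i=1}^N\mathbb E\big|J_i(\gamma_i)-u_*(X_i)\big|\le C\Big(\delta_N+\frac1{\sqrt N}+\sqrt\varepsilon+\sigma\Big).$$

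**Theorem 2 (Best-Response Dynamics).** *Let $\pi^0$ be admissible, let $\theta_n\in(0,1]$, and set $\pi^{n+1}=(1-\theta_n)\pi^n+\theta_n\beta(\pi^n)$. Then*
$$\mathcal E(\pi^{n+1})\le\Big(1-\big(1-\tfrac{\kappa}{2\kappa_0}\big)\theta_n+C\theta_n^2\Big)\mathcal E(\pi^n),\qquad \mathcal W(\pi^n,\pi^*)^2\le C\,\mathcal E(\pi^n).$$

Take $\varepsilon=\sigma=0$. For smooth couplings, Theorem 1 gives the rate $N^{-1/2}$ for paths, controls and costs. Proposition 4 below shows that this rate cannot be improved.

For couplings that satisfy only (A2) and (A4), we have $\delta_N\le Cr_N$. Here $r_N$ equals $N^{-1/2}$, $N^{-1/2}\log N$ or $N^{-1/d}$, according as $d=1$, $d=2$ or $d\ge3$. Indeed, the measures $\pi_t^*$ have uniformly bounded support, so $\mathbb EW_1(\hat\pi_t,\pi_t^*)\le Cr_N$ (Fournier and Guillin, 2015). The variance of $W_1(\hat\pi_t,\pi_t^*)$ is at most $C/N$ by the Efron–Stein inequality.

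It follows that the empirical measure of the players is within $Cr_N$ of $\pi_t^*$ in expected $W_1$ distance, uniformly in $t$. For $d\ge3$ this is also optimal, because $N$ atoms cannot approximate $m_0$ to better than order $N^{-1/d}$.

Theorem 2 gives geometric convergence for a small constant step. When $\kappa=0$, it gives $\mathcal E(\pi^n)=O(1/n)$ for fictitious play, which is the choice $\theta_n=1/(n+1)$. The game need not have a potential.

The proof of Theorem 1 also bounds the effect of small noise on the continuum game.

**Corollary 3 (Vanishing Noise).** *Let $(X,\gamma,Z)$ be as above for a single player. Suppose (1) holds with $\varepsilon=0$ and with $\mu_t^{-i}$ replaced by the law $m_t$ of $\gamma(t)+Z(t)$. Then $\sup_tW_1(m_t,\pi_t^*)\le C\sigma$.*

In particular, a mean field equilibrium with viscosity $\nu$ is within $O(\sqrt\nu)$ of the first-order equilibrium.

## 3 Background

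**The Convergence Problem.** Lacker (2016) and Fischer (2017) identified the limits of open-loop equilibria in stochastic games, and Fischer and Silva (2021) treated first-order games. These results are qualitative.

Under Lasry–Lions monotonicity and non-degenerate individual noise, Cardaliaguet et al. (2019) obtained rates from a classical solution of the master equation. Their results concern closed-loop equilibria, which we do not treat. Without individual noise the master equation has a weak theory (Cardaliaguet and Souganidis, 2022), but the value need not be Lipschitz in the measure (see Appendix A).

Another line of work couples forward–backward systems under smallness or monotonicity hypotheses (Laurière and Tangpi, 2022; Jackson and Tangpi, 2024; Cirant et al., 2025). When the noise is degenerate, those hypotheses exclude shocks. The method typically bounds the mean squared error of one player by $O(1/N)$ for smooth couplings. The next proposition shows that such a bound is false in our setting.

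**Proposition 4.** *There is a one-dimensional deterministic game with smooth couplings, satisfying (A1), (A2) and (A4) with $\kappa=0$, that has the following property. Let $\zeta$ be an absolutely continuous law on $[-1,1]$, and let*
$$m_0=\tfrac12\zeta+\tfrac14\mathrm{Unif}[19,21]+\tfrac14\mathrm{Unif}[-21,-19].$$
*When all initial positions are observed, open-loop Nash equilibria exist. For an absolute constant $c>0$, each of them satisfies*
$$\mathbb P\big(\|\gamma_i-\gamma^*_{X_i}\|\ge2\big)\ge c\,\zeta\big([0,\tfrac12N^{-1/2}]\big)\quad\text{for every } i.$$

For uniform $\zeta$, at least of order $\sqrt N$ players take a different route altogether, in expectation. So Theorem 1 is sharp, and adding inert coordinates extends this to every $d$. If unbounded densities are allowed, the proposition shows that convergence can be arbitrarily slow.

**Learning and Vanishing Noise.** Cardaliaguet and Hadikhanloo (2017) proved convergence of fictitious play for potential games, and Hadikhanloo (2017) proved it for monotone first-order games. Perrin et al. (2020) obtained an $O(1/t)$ rate for continuous-time fictitious play with finitely many states. Lavigne and Pfeiffer (2023) obtained geometric rates for second-order potential games. As in several of these works, our analysis tracks exploitability. Earlier vanishing viscosity rates for mean field games are due to Tang and Zhang (2025).

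**Stability of Perturbed Leaders.** FTPL minimizes $f(y)-\langle x,y\rangle$ over $y$, for a random vector $x$. Agarwal et al. (2019) analyzed non-convex $f$ by shifting one coordinate of $x$ and using monotonicity of the minimizer. Suggala and Netrapalli (2019) bounded the error in this comparison by a small multiple of the displacement itself, which can then be absorbed. We use both steps. Without the second, our argument would give only $N^{-1/4}$.

Related finite-dimensional estimates appear in work on the stability of optimal transport maps (Carlier et al., 2025; Mérigot, 2026; Cazelles et al., 2026). Our use of (A4) follows the uniqueness proof of Lasry and Lions, and the comparison with independent copies is the coupling of Sznitman (1991).

## 4 Convergence of $N$-Player Equilibria

This section proves Theorem 1. We begin with three direct consequences of the assumptions. By (A1), $L(x,v)\ge|v|^2/(4\Lambda)-C$. The couplings are bounded, and a constant path costs at most $C$. Hence
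$$\|\gamma-\gamma(0)\|^2\le C\big(1+R_\pi(\gamma)\big). \tag{2}$$
By (A2) and (A4), any two laws $\pi,\pi'$ on $\Gamma$ satisfy
$$\max\big\{\sup|S_\pi-S_{\pi'}|,\ \mathrm{Lip}(S_\pi-S_{\pi'})\big\}\le\Lambda(T+1)\,\mathcal W(\pi,\pi'), \tag{3}$$
$$\langle S_\pi-S_{\pi'},\pi-\pi'\rangle\ge-\kappa(T+1)\,\mathcal W(\pi,\pi')^2. \tag{4}$$

Our first lemma bounds the regret of the players, measured in the limit game, in terms of their distance from the optimal paths. It is proved in Appendix B. Write
$$\Delta_i=\|\gamma_i-\gamma^*_{X_i}\|,\qquad\Delta=\frac1N\sum_i\Delta_i,\qquad\bar R=\frac1N\sum_iR_*(\gamma_i).$$

**Lemma 5.** *In the setting of Theorem 1, $\mathbb E\bar R\le C$, and*
$$\mathbb E\bar R\le\varepsilon+\kappa(T+1)\mathbb E\Delta^2+C\Big((\delta_N+\sigma)\sqrt{\mathbb E\Delta^2}+\frac1N\sum_i\mathbb E[z_i\Delta_i]+\frac1N\Big), \tag{5}$$
$$\frac1N\sum_i\mathbb E|J_i(\gamma_i)-u_*(X_i)|\le\mathbb E\bar R+C\Big(\mathbb E\Delta+\delta_N+\sigma+\frac1N\Big). \tag{6}$$

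To close this estimate we need a converse, of the form $\Delta^2\lesssim\bar R$. For a single player the converse is false, since a player on a shock has two distant paths with zero regret. We will show that it holds after averaging over initial positions.

To see why, take $d=T=1$, $L=v^2/2$ and $F=0$. The optimal endpoint $y(x)$ minimizes $G(y,\pi_1)+y^2/2-xy$. It is therefore a perturbed leader, and it is nondecreasing in $x$. For every $h>0$, an endpoint with regret $R$ lies between $y(x-h)-R/h$ and $y(x+h)+R/h$. The average of $y(x+h)-y(x-h)$ telescopes to $O(h)$, however many jumps $y$ has. Optimizing over $h$ gives the claim.

In general we need a $d$-dimensional summary of a path that is monotone in the starting point and that determines the path when the regret is small. The initial costate provides it.

Fix any law $\pi$ and drop it from the notation. Put $\ell(t,x,v)=L(x,v)+F(x,\pi_t)$ and $g=G(\cdot,\pi_T)$. For any $\gamma\in\Gamma$, optimal or not, define
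$$q^\gamma(t)=\nabla g(\gamma(T))+\int_t^T\nabla_x\ell(s,\gamma,\dot\gamma)\,ds,\qquad r^\gamma(t)=\nabla_vL(\gamma(t),\dot\gamma(t))+q^\gamma(t).$$
Note that $|q^\gamma|\le B:=\Lambda(1+2T)$ and $r^\gamma\in L^2$. The gradients of $\ell$ and $g$ are Lipschitz. Taylor's formula and an integration by parts therefore give a constant $K=K(T,\Lambda)$ such that, for all $\gamma,\eta\in\Gamma$,
$$S(\gamma+\eta)\le S(\gamma)+q^\gamma(0)\cdot\eta(0)+\int_0^Tr^\gamma\cdot\dot\eta\,dt+\frac K2\big(|\eta(0)|^2+\|\dot\eta\|_{L^2}^2\big). \tag{7}$$
The summary we use is
$$P(\gamma)=K\gamma(0)-q^\gamma(0)\in\mathbb R^d .$$

**Lemma 6 (Monotonicity).** *If $\gamma$ and $\gamma'$ start at $x$ and $x'$, then*
$$\big(P(\gamma')-P(\gamma)\big)\cdot(x'-x)\ge-R(\gamma)-R(\gamma').$$

*Proof.* Let $a=x'-x$. The translated path $\gamma+a$ starts at $x'$, and $\gamma'-a$ starts at $x$. Applying (7) with constant $\eta$ gives
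$$S(\gamma')-R(\gamma')=u(x')\le S(\gamma)+q^\gamma(0)\cdot a+\tfrac K2|a|^2,$$
$$S(\gamma)-R(\gamma)=u(x)\le S(\gamma')-q^{\gamma'}(0)\cdot a+\tfrac K2|a|^2 .$$
The sum of these two inequalities is the claim. ∎

**Lemma 7 (Rigidity).** *If $\gamma$ starts at $x$, then*
$$\|\gamma-\gamma_x\|\le C\big(|P(\gamma)-P(\gamma_x)|+\sqrt{R(\gamma)}\big).$$

*Proof.* Apply (7) with $\eta(0)=0$ and $\dot\eta=-r^\gamma/K$. Since $S(\gamma+\eta)\ge u(x)$, we get
$$\|r^\gamma\|_{L^2}^2\le2KR(\gamma).$$
In particular $r^{\gamma_x}=0$.

Let $y(t)=|\gamma(t)-\gamma_x(t)|+|q^\gamma(t)-q^{\gamma_x}(t)|$. We use strong convexity of $L$ in $v$, followed by the definition of $r^\gamma$ and the bound on $\nabla^2L$. For almost every $t$,
$$|\dot\gamma-\dot\gamma_x|\le\Lambda\,|\nabla_vL(\gamma,\dot\gamma)-\nabla_vL(\gamma,\dot\gamma_x)|\le\Lambda\big(|r^\gamma|+|q^\gamma-q^{\gamma_x}|+\Lambda|\gamma-\gamma_x|\big). \tag{8}$$
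Moreover $|\dot q^\gamma-\dot q^{\gamma_x}|\le2\Lambda(|\gamma-\gamma_x|+|\dot\gamma-\dot\gamma_x|)$. Hence $\dot y\le C(y+|r^\gamma|)$, with $y(0)=|P(\gamma)-P(\gamma_x)|$. Grönwall's inequality gives $\sup y\le C(y(0)+\|r^\gamma\|_{L^2})$. By (8), the same bound holds for $\|\dot\gamma-\dot\gamma_x\|_{L^2}$. ∎

**Lemma 8 (Stability).** *There is $A=A(d,T,\Lambda)$ such that the following hold for every law $\pi$.*

*(a) Let $\gamma$ be a random path with $\gamma(0)=X\sim m_0$, and let $w\ge0$ be square integrable and independent of $X$. The path may depend on $w$. Then*
$$\big(\mathbb E[w\|\gamma-\gamma_X\|]\big)^2\le A\,\mathbb E[w^2]\,\mathbb ER(\gamma).$$

*(b) Let $X_1,\dots,X_N$ be i.i.d. with law $m_0$, and let $\gamma_i$ be random paths with $\gamma_i(0)=X_i$ and any joint law. Then*
$$\mathbb E\Big[\Big(\frac1N\sum_i\|\gamma_i-\gamma_{X_i}\|\Big)^2\Big]\le A\Big(\frac1N\sum_i\mathbb ER(\gamma_i)+\frac1N\Big).$$

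*Proof.* Let $\xi(x)=P(\gamma_x)$, so that $|\xi(x)-Kx|\le B$. For $h>0$ define
$$\omega_h(x)=h+\sum_{j=1}^d\big[\xi_j(x+he_j)-\xi_j(x-he_j)\big].$$
Each bracket is nonnegative by Lemma 6.

*A pointwise bound.* Let $\gamma$ start at $x$. Lemma 6 with $\gamma'=\gamma_{x\pm he_j}$ gives
$$\xi_j(x-he_j)-\frac{R(\gamma)}h\le P_j(\gamma)\le\xi_j(x+he_j)+\frac{R(\gamma)}h .$$
The same inequalities hold for $P_j(\gamma_x)$, with zero regret. Thus $|P(\gamma)-P(\gamma_x)|\le\omega_h(x)+dR(\gamma)/h$. Since $\sqrt R\le h+R/h$ and $h\le\omega_h$, Lemma 7 yields
$$\|\gamma-\gamma_x\|\le C\Big(\omega_h(x)+\frac{R(\gamma)}h\Big)\qquad\text{for every }h>0. \tag{9}$$
The envelope $\omega_h$ does not depend on $\gamma$.

*The mean of the envelope.* Fix $j$ and all coordinates other than $x_j$, and let $f(s)$ be the value of $\xi_j$ at $x_j=s$. Then
$$\int_{-\Lambda}^\Lambda[f(s+h)-f(s-h)]\,ds=\int_{-h}^h[f(\Lambda+s)-f(-\Lambda+s)]\,ds\le4h(K\Lambda+B).$$
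The integrand on the left is nonnegative, so we may replace the density of $m_0$ by its upper bound in (A3). Integrating over the other coordinates and summing over $j$ gives
$$\mathbb E\,\omega_h(X)\le Ch\qquad\text{for every }h>0. \tag{10}$$

*Part (a).* Fix $\tau>0$, and apply (9) with $h=\tau w$ on the event $\{w>0\}$. Multiply by $w$, and use (10) conditionally on $w$. This gives
$$\mathbb E[w\|\gamma-\gamma_X\|]\le C\big(\tau\,\mathbb Ew^2+\mathbb ER(\gamma)/\tau\big).$$
Optimizing over $\tau$ proves (a).

*Part (b).* Let $\Delta$ and $\bar R$ denote the averages of $\|\gamma_i-\gamma_{X_i}\|$ and $R(\gamma_i)$. The best choice of $h$ now depends on the sample, so we control all dyadic scales at once. For $h\le1$ we have $0\le\omega_h\le C$, and so $\mathrm{Var}\,\omega_h(X)\le Ch$ by (10). Define $V\ge0$ by
$$V^2=\sum_{k\ge0}\Big(\frac1N\sum_i\omega_{2^{-k}}(X_i)-\mathbb E\,\omega_{2^{-k}}(X)\Big)^2 .$$
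Independence of the $X_i$ gives $\mathbb EV^2\le CN^{-1}\sum_k2^{-k}\le C/N$. Averaging (9) over $i$, we find
$$\Delta\le C\big(2^{-k}+V+2^k\bar R\big)\qquad\text{for all }k\ge0 .$$

If $0<\bar R\le1$, choose $k$ with $2^{-k-1}<\sqrt{\bar R}\le2^{-k}$. If $\bar R=0$, let $k\to\infty$. If $\bar R>1$, then (2) already gives $\Delta\le C\sqrt{\bar R}$. In every case $\Delta\le C(\sqrt{\bar R}+V)$. Squaring and taking expectations proves (b). ∎

We now fix
$$\kappa_0=\frac1{2A(T+1)} .$$

**Proof of Theorem 1.** Let $\rho=\mathbb E\bar R+1/N$, which is at most $C$ by Lemma 5. Apply Lemma 8 with $\pi=\pi^*$. Part (b) gives $\mathbb E\Delta^2\le A\rho$. Part (a) with $w=z_i$, followed by Jensen's inequality, gives
$$\frac1N\sum_i\mathbb E[z_i\Delta_i]\le\sigma\sqrt{A\rho}.$$
Substitute both bounds into (5). Since $\kappa\le\kappa_0$,
$$\rho\le\varepsilon+\frac\rho2+C(\delta_N+\sigma)\sqrt\rho+\frac CN .$$
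Absorbing the terms in $\rho$ on the left, we obtain
$$\rho\le C\Big(\delta_N^2+\frac1N+\varepsilon+\sigma^2\Big).$$
The bound on paths follows from $\mathbb E\Delta^2\le A\rho$. The bound on costs follows from (6), because $\mathbb E\bar R\le\rho\le C\sqrt\rho$. ∎

## 5 Best-Response Dynamics

This section proves Theorem 2, together with existence and uniqueness of $\pi^*$. It uses only (2)–(4) and Lemma 8, none of which presupposes an equilibrium. Lemma 8(a) with $w=1$ shows that all admissible $\pi,\pi'$ satisfy
$$\mathcal W(\pi',\beta(\pi))^2\le A\,\langle S_\pi,\pi'-\beta(\pi)\rangle . \tag{11}$$

**One Step.** Abbreviate $S_n=S_{\pi^n}$, $\beta^n=\beta(\pi^n)$, $\mathcal E_n=\mathcal E(\pi^n)$ and $\theta=\theta_n$. Let $f=S_{n+1}-S_n$. By (11),
$$\mathcal W(\pi^{n+1},\pi^n)\le\theta\,\mathcal W(\pi^n,\beta^n)\le\theta\sqrt{A\mathcal E_n}. \tag{12}$$
We decompose the new exploitability as
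$$\mathcal E_{n+1}=\langle S_n,\pi^{n+1}-\beta^n\rangle+\langle f,\pi^{n+1}-\beta^n\rangle+\langle S_n+f,\beta^n-\beta^{n+1}\rangle .$$
The first term equals $(1-\theta)\mathcal E_n$.

For the second term, note that $\pi^{n+1}-\beta^n=-\frac{1-\theta}\theta(\pi^{n+1}-\pi^n)$. By (4) and (12), this term is at most
$$\kappa(T+1)A\,\theta\,\mathcal E_n=\frac\kappa{2\kappa_0}\,\theta\,\mathcal E_n .$$

For the third term, let $a=\langle S_n,\beta^{n+1}-\beta^n\rangle\ge0$. By (11), $\mathcal W(\beta^{n+1},\beta^n)\le\sqrt{Aa}$. So this term is at most
$$-a+\mathrm{Lip}(f)\sqrt{Aa}\le\frac A4\mathrm{Lip}(f)^2\le C\theta^2\mathcal E_n,$$
where the last step uses (3) and (12). Adding the three bounds proves the recursion in Theorem 2.

**Existence.** With a small constant step, $\mathcal E_n$ decays geometrically. By (12), the sequence $\pi^n$ is then Cauchy for $\mathcal W$. Let $\pi^*$ be its limit, which has initial marginal $m_0$. The function
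$$(\gamma,\pi)\mapsto R_\pi(\gamma)=\sup_{\eta(0)=0}\big[S_\pi(\gamma)-S_\pi(\gamma(0)+\eta)\big]$$
is nonnegative, and it is lower semicontinuous as a supremum of continuous functions. Hence $\langle R_{\pi^*},\pi^*\rangle\le\liminf\mathcal E_n=0$. By (2), $\pi^*$ has bounded support, so it is admissible and is an equilibrium.

**Error Bound and Uniqueness.** By (11), $\pi^*=\beta(\pi^*)$. For any admissible $\pi$, (11) and (4) give
$$\frac{\mathcal W(\pi,\pi^*)^2}A\le\langle S_*,\pi-\pi^*\rangle\le\langle S_\pi,\pi-\pi^*\rangle+\frac{\mathcal W(\pi,\pi^*)^2}{2A}\le\mathcal E(\pi)+\frac{\mathcal W(\pi,\pi^*)^2}{2A}.$$
Thus $\mathcal W(\pi,\pi^*)^2\le2A\,\mathcal E(\pi)$. This proves uniqueness and completes the proof of Theorem 2. ∎

## 6 Conclusion

Open-loop equilibria of monotone deterministic games with smooth couplings converge to their mean field limit at the optimal rate $N^{-1/2}$, even after shocks have formed. The reason is that a bounded initial density stabilizes the population in the way that a random perturbation stabilizes FTPL. The same property makes damped best-response dynamics converge geometrically.

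Our constants grow with the horizon, and our method treats noise only as a small disturbance of the deterministic game. We leave open whether the rate $N^{-1/2}$ holds uniformly in the noise level when each noisy game is compared with its own mean field limit.

## Appendix A. Proof of Proposition 4

Take $T=1$, $L=v^2/2$, $F=0$ and
$$G(y,m)=b(y)+\phi(y)\int\chi\,dm-\chi(y)\int\phi\,dm .$$
The three functions are smooth and are chosen as follows.

- $b$ is even and nonnegative, equals $10$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\phi$ is odd, satisfies $|\phi|\le1$, equals $1$ on $[1,10]$, and vanishes outside $(-11,11)$.
- $\chi$ is odd, satisfies $|\chi|\le1$, vanishes on $[-11,11]$, and equals $1$ on $[12,\infty)$.

This coupling is smooth and satisfies (A2). The integral in (A4) vanishes identically, because the interaction is antisymmetric.

Best responses are straight lines, and moving from $x$ to $y$ costs $(y-x)^2/2+G(y,m)$. Since $G$ is affine in $m$, a best response to mixed strategies is a best response to the averaged measure. For every $m$, the interaction part of $G$ has absolute value at most $1$.

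A player with $|x|\in[19,21]$ therefore moves by at most $2$. The terminal cost is constant on that range, so she stays where she is.

A player with $|x|\le1$ pays at most $3$ by going to the nearer of $\pm2$. This rules out $|y|\le1$ and $|y|\ge10$. An endpoint with $2<|y|<10$ is worse than $2\,\mathrm{sign}(y)$. Hence $1<|y|\le2$. Writing $a=\int\chi\,dm$, replacing $y$ by $-y$ changes her cost by $2\,\mathrm{sign}(y)(x|y|-a)$. Optimality therefore requires
$$\mathrm{sign}(y)\,\big(x|y|-a\big)\ge0. \tag{13}$$

No best response changes the value of $\chi$ at the player's position. In the mean field equilibrium we thus have $a=\int\chi\,dm_0=0$, and by (13) a player starting in $(0,1]$ ends above $1$.

In any $N$-player Nash equilibrium, player $i$ faces
$$a_i=\frac1{N-1}\sum_{j\ne i}\chi(X_j).$$
Conversely, we obtain an equilibrium by letting the outer players stay put and each central player respond optimally to $a_i$. By (13), player $i$ ends below $-1$ whenever $0<X_i<a_i/2$. In that case $\|\gamma_i-\gamma^*_{X_i}\|\ge2$.

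The variable $a_i$ is independent of $X_i$. The probability that $a_i\ge N^{-1/2}$ does not depend on $\zeta$ and is positive for each $N\ge2$. It has a positive limit by the central limit theorem, so it is at least some $2c>0$. Multiplying by
$$\mathbb P\big(0<X_i<\tfrac12N^{-1/2}\big)=\tfrac12\zeta\big([0,\tfrac12N^{-1/2}]\big)$$
finishes the proof. ∎

In this example $u_*(20)=\frac12\big(\zeta([-1,0))-\zeta((0,1])\big)$. Start from the uniform $\zeta$ and translate its mass on $(-r,0)$ to $(0,r)$. This moves $m_0$ by $r^2/4$ in $W_1$ and changes the value by $r/2$. So the value is not Lipschitz in the initial measure, even among uniformly bounded densities.

## Appendix B. Proof of Lemma 5

Write $\gamma_i^*=\gamma^*_{X_i}$. Since $\pi^*=\beta(\pi^*)$, these paths are i.i.d. with law $\pi^*$. By (2) and (A3), $\|\gamma_i^*\|\le C$. Set
$$\hat\pi=\frac1N\sum_i\delta_{\gamma_i^*},\qquad\mu=\frac1N\sum_i\delta_{\gamma_i},\qquad\bar z=\frac1N\sum_iz_i .$$
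Then $\mathcal W(\mu,\hat\pi)\le\Delta$ and $\mathbb E\bar z^2\le\sigma^2$.

**A Priori Bound.** By (A1) and (A2), $\sup|J_i-S_*|\le C(1+z_i)$. Applying (1) with $\eta_x=\gamma_x^*$ gives
$$\mathbb ER_*(\gamma_i)\le\varepsilon+C(1+\sigma)\le C.$$
By (2), we also have $\mathbb E\Delta_i^2\le C$ and $\mathbb E\Delta^2\le C$.

**Decomposition.** For each realization, write
$$S_*=J_i+(S_\mu-J_i)+(S_{\hat\pi}-S_\mu)+(S_*-S_{\hat\pi}) \tag{14}$$
as an identity between functions on $\Gamma$, with the measures and the noise held fixed. We have $R_*(\gamma_i)=S_*(\gamma_i)-S_*(\gamma_i^*)$. We bound the increment of each term of (14) from $\gamma_i^*$ to $\gamma_i$, averaged over $i$.

*First term.* Its expected increment is at most $\varepsilon$, by (1).

*Second term.* Removing the noise from $\mu_t^{-i}$ and then adding player $i$ shows that
$$W_1(\mu_t^{-i},\mu_t)\le2\bar z+\frac1{N(N-1)}\sum_{j\ne i}|\gamma_j(t)-\gamma_i(t)|\le2\bar z+\frac{C+\Delta_i+2\Delta}N .$$
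Translating the position argument of $L$, $F$ or $G$ by $Z_i(t)$ changes the function and its gradient by at most $\Lambda z_i$. Therefore $S_\mu-J_i$ is bounded by $C\lambda_i$ and is $C\lambda_i$-Lipschitz, where
$$\lambda_i=z_i+\bar z+\frac{1+\Delta_i+\Delta}N .$$
By the Cauchy–Schwarz inequality and the a priori bound, its expected average increment is at most
$$\frac CN\sum_i\mathbb E[\lambda_i\Delta_i]\le C\Big(\frac1N\sum_i\mathbb E[z_i\Delta_i]+\sigma\sqrt{\mathbb E\Delta^2}+\frac1N\Big).$$

*Third term.* Its average increment is $\langle S_{\hat\pi}-S_\mu,\mu-\hat\pi\rangle$. By (4), this is at most $\kappa(T+1)\Delta^2$.

*Fourth term.* The function $S_*-S_{\hat\pi}$ is bounded by $\Theta$ and is $\Theta$-Lipschitz, where
$$\Theta=\int_0^T\|F(\cdot,\pi_t^*)-F(\cdot,\hat\pi_t)\|_{C^1}\,dt+\|G(\cdot,\pi_T^*)-G(\cdot,\hat\pi_T)\|_{C^1}.$$
Minkowski's inequality gives $\sqrt{\mathbb E\Theta^2}\le(T+1)\delta_N$. The expected average increment is thus at most $(T+1)\delta_N\sqrt{\mathbb E\Delta^2}$.

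Adding the four bounds proves (5).

**Costs.** Evaluate (14) at $\gamma_i$, and use (3) together with the supremum bounds above. This gives
$$|J_i(\gamma_i)-u_*(X_i)|\le R_*(\gamma_i)+C\lambda_i+C\Delta+\Theta .$$
Averaging over $i$ and taking expectations proves (6). ∎

## Appendix C. Proof of Corollary 3

Let $\pi$ be the law of $\gamma$, let $J$ be the player's cost, and let $z=\sup_t|Z(t)|$. Since $W_1(m_t,\pi_t)\le\sigma$, the function $S_\pi-J$ is $C(z+\sigma)$-Lipschitz. Write
$$S_*=J+(S_\pi-J)+(S_*-S_\pi),$$
and take the expected increment from $\gamma_X^*$ to $\gamma$. Put $\rho=\mathbb ER_*(\gamma)$, which is finite. Using (1) and (4), and then Lemma 8(a) and (11), we get
$$\rho\le C\,\mathbb E\big[(z+\sigma)\|\gamma-\gamma_X^*\|\big]+\kappa(T+1)\mathcal W(\pi,\pi^*)^2\le C\sigma\sqrt\rho+\frac\rho2 .$$
Hence $\rho\le C\sigma^2$, and $W_1(m_t,\pi_t^*)\le\sigma+\sqrt{A\rho}\le C\sigma$. ∎

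## References

- N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.
- P. Cardaliaguet and S. Hadikhanloo. Learning in mean field games: the fictitious play. *ESAIM: COCV*, 2017.
- P. Cardaliaguet and P. Souganidis. Monotone solutions of the master equation for mean field games with no idiosyncratic noise. *SIAM J. Math. Anal.*, 2022.
- G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*, 2025.
- E. Cazelles, E. Pauwels and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
- M. Cirant, J. Jackson and D. F. Redaelli. A non-asymptotic approach to stochastic differential games with many players under semi-monotonicity. Preprint, 2025.
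- M. Fischer. On the connection between symmetric $N$-player games and mean field games. *Ann. Appl. Probab.*, 2017.
- M. Fischer and F. J. Silva. On the asymptotic nature of first order mean field games. *Appl. Math. Optim.*, 2021.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
- S. Hadikhanloo. Learning in anonymous nonatomic games with applications to first-order mean field games. Preprint, 2017.
- M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.*, 2006.
- J. Jackson and L. Tangpi. Quantitative convergence for displacement monotone mean field games with controlled volatility. *Math. Oper. Res.*, 2024.
- D. Lacker. A general characterization of the mean field limit for stochastic differential games. *Probab. Theory Related Fields*, 2016.
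- J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2007.
- M. Laurière and L. Tangpi. Convergence of large population games to mean field games with interaction through the controls. *SIAM J. Math. Anal.*, 2022.
- P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. *Appl. Math. Optim.*, 2023.
- Q. Mérigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint, 2026.
- S. Perrin, J. Pérolat, M. Laurière, M. Geist, R. Élie and O. Pietquin. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*, 2020.
- A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. arXiv preprint, 2019.
- A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, Springer, 1991.
- W. Tang and Y. P. Zhang. The convergence rate of vanishing viscosity approximations for mean field games. *SIAM J. Math. Anal.*, 2025.
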